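# A Reweighted Sum of Squares Relaxation for Noisy Sensor Network Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nie proved that his sparse sum of squares (SOS) relaxation locates sensors with error proportional to the noise, assuming second order conditions and unique rank one solutions of the noisy problems. We strengthen the relaxation by one quadratic multiplier and remove these assumptions. Suppose that the network is connected and infinitesimally rigid, and that Nie's relaxation has a unique solution for exact distances. Then, at every noise level, every optimal solution of the new relaxation has error at most a network-dependent constant times the noise. For small noise the solution is unique, has rank one, and is the global least squares estimate, and the leading error constant is best possible. The semidefinite blocks have size independent of the number of sensors; their number grows by a factor of at most $dn$ for $n$ sensors in $\mathbb R^d$. The strengthening cannot be omitted. Under the same hypotheses, Nie's relaxation can have error of order at least $\delta^{2^{-k}}$ for noise $\delta$ and $7k$ sensors, and on an open set of networks it is inexact for arbitrarily small noise.

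**Key words:** sensor network localization, sum of squares, semidefinite program, infinitesimal rigidity, error bound.

## 1 Introduction

In sensor network localization one seeks the positions $X=[x_1,\dots,x_n]$ of $n$ sensors in $\mathbb R^d$ from some of their distances to each other and to known anchors $a_k$. Let $\mathcal A$ be the set of sensor–sensor edges, $\mathcal B$ the set of sensor–anchor edges, and $\mathcal E=\mathcal A\cup\mathcal B$. Throughout the paper $n\ge2$, the sensor graph $G(\mathcal A)$ is connected, and $\mathcal B\ne\emptyset$.

For an edge $e$, write $x_e=x_i-x_j$ or $x_e=x_i-a_k$, and $\ell_e(X)=\|x_e\|^2$. Given the squared measurements $b\in\mathbb R^{\mathcal E}$, the least squares formulation is
$$
\min_X\ f_b(X):=\sum_{e\in\mathcal E}(\ell_e(X)-b_e)^2. \tag{1.1}
$$
We denote the true positions by $\hat X$, the exact data by $\hat b=\ell(\hat X)$, and the noise by $\eta=b-\hat b$. If every distance has relative error at most $\delta$, then $\|\eta\|\le\delta(2+\delta)\|\hat b\|$.

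Nie [12] relaxed (1.1) to a semidefinite program (SDP) with one small block for each edge of $\mathcal A$; see also [13]. His Theorem 4.6 bounds the position error by a constant times $\delta$. It assumes strong second order sufficient conditions and solvability of a linearized problem. It also assumes that the relaxation has a unique rank one solution along the whole path from the exact to the noisy data (his Assumption 4.3). Thus the exactness of the noisy relaxation is a hypothesis. Nie left open the error analysis for networks whose localization is not unique.

Gouveia and Pong [9] later showed, for exact data, that Nie's relaxation is stronger than the edge-based SDP relaxation. The behavior of the latter under noise is studied in [14]. Known linear error bounds rest on additional structure. Javanmard and Montanari [10] analyze an SDP on random geometric graphs through a positive semidefinite stress matrix of maximal rank. Arias-Castro and Vishwanath [2] treat sequential lateration. Anderson et al. [1] bound the error of the global least squares estimate in generic globally rigid planar networks, which does not say how to compute it.

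For general polynomial problems, Cifuentes, Agarwal, Parrilo and Thomas [7] show that exactness survives small perturbations under conditions of strict complementarity type. Cartis and Zhu [6] derive rank one recovery from a strict Gram representation. Without a certificate of this kind, the general theory of linear matrix inequalities gives only Hölder error bounds, whose exponent halves with each step of facial reduction [17].

The main contribution of this paper is that one multiplier produces such a certificate from uniqueness at exact data and infinitesimal rigidity. We multiply $f_b-\gamma$ by $\theta=1+\sum_{k\in P}\|x_k\|^2$, where $P$ is a set of sensors, and look for a sparse SOS representation of the product. The results are as follows.

- Suppose that Nie's relaxation has a unique solution for exact data and that the network is infinitesimally rigid. With $P=\{1,\dots,n\}$, the error is linear in the noise at every noise level. For small noise the relaxation is exact and has a unique rank one solution (Theorem 4.7). The positions need not be generic, and rigidity is necessary.
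- If, in addition, $G(\mathcal A)$ is a lateration graph in general position, then $d+1$ sensors suffice in $P$. An interior point step then costs $O(n^3)$ for fixed $d$, as in [12].
- The linear bound holds on every infinitesimally rigid subnetwork contained in $P$ that Nie's relaxation localizes from exact data, even if the rest of the network is flexible or ambiguous (Theorem 4.5).
- For the unmodified relaxation, the hypotheses of the first item imply neither a linear error bound nor exactness for small noise (Examples 5.1 and 5.2).

Multipliers of this form go back to Reznick [15], and sparse versions appear in [11]. Reweighting a moment functional by a square is a standard tool in rounding SOS relaxations [3]. The last step of our proof is a sparse form of the interiority argument in [7]. The new step is Lemma 4.4, which reweights by the squared error and applies the noiseless hypothesis to the resulting functional.

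We write $[n]=\{1,\dots,n\}$ and regard $X$ as a vector in $\mathbb R^{dn}$ with Euclidean norm $\|\cdot\|$. For $S\subseteq[n]$, $X_S$ is the corresponding subvector. The pseudoinverse of a matrix $M$ is $M^+$, and $\|M\|_F$ is its Frobenius norm. Constants $C$ may change from line to line. They depend on the network, on $\hat X$ and on the chosen sets of sensors, but never on $b$ or on the moment functional.

Section 2 reviews Nie's relaxation and proves some elementary estimates. Section 3 introduces the reweighted relaxation. Section 4 proves the error bounds, Section 5 gives the examples, and Section 6 concludes.

## 2 Sum of squares (SOS) method

### 2.1 Blocks and moment functionals

A *block* is the linear span of a finite set of monomials in $X$ that is closed under taking divisors. A block is invariant under translation, so it is also spanned by the same monomials in $X-Z$ for any fixed $Z$. A finite family of blocks determines three objects:

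- the space $\mathcal H$ spanned by products of two polynomials from a common block;
- the cone $\Sigma\subset\mathcal H$ of sums of squares of polynomials from the blocks;
- the cone $K$ of linear functionals $L$ on $\mathcal H$ that are nonnegative on $\Sigma$.

All three are translation invariant. The matrix of the form $(q,q')\mapsto L(qq')$ on a block is a *moment matrix*, and $L\in K$ means that all moment matrices are positive semidefinite.

For $L\in K$, the function $|q|_L=L(q^2)^{1/2}$ is a seminorm on each block, and $|L(qq')|\le|q|_L|q'|_L$ for $q,q'$ in a common block. We call $q$ *null* if $|q|_L=0$. Evaluation at a point $Z$ is denoted by $\mathrm{ev}_Z$.

### 2.2 The edge-based relaxation

For $(i,j)\in\mathcal A$, the *edge block* $V_{ij}$ consists of the polynomials of degree at most two in $(x_i,x_j)$. Every $\ell_e$, $e\in\mathcal E$, lies in an edge block. Let $\mathcal H_\emptyset,\Sigma_\emptyset,K_\emptyset$ be the objects defined by the edge blocks. The moment form of Nie's relaxation is
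$$
\min\ L(f_b)\quad\text{s.t.}\quad L\in K_\emptyset,\ \ L(1)=1. \tag{2.1}
$$

Put $u_i=x_i-\hat x_i$ and $u_e=x_e-\hat x_e$, with $u=0$ at anchors. Let $J$ be the Jacobian of $\ell$ at $\hat X$, so that $(Ju)_e=2\hat x_e^Tu_e$. Then
$$
g_e:=\ell_e-\hat b_e=(Ju)_e+\|u_e\|^2,\qquad \hat f:=f_{\hat b}=\sum_e g_e^2. \tag{2.2}
$$
For $b=\hat b$, the optimal solutions of (2.1) are the feasible $L$ with $L(\hat f)=0$.

### 2.3 Elementary estimates

For $L\in K_\emptyset$ put $N_i=L(\|u_i\|^2+\|u_i\|^4)$, and put $N=0$ at anchors. For any two coordinates $y,y'$, the polynomial $y^4+y'^4-2y^2y'^2$ is a square. Hence
$$
L(m^2)\le N_i+N_j\quad\text{for every nonconstant monomial } m \text{ in } u \text{ that lies in } V_{ij}. \tag{2.3}
$$

**Lemma 2.1.** *The following hold for all $L\in K_\emptyset$.*

*(i) $\sum_iN_i\le C\,L(\|u\|^2+\hat f)$.*

*(ii) For each $\phi\in\mathcal H_\emptyset$ there is a constant $C_\phi$ with $|L(\phi)|\le C_\phi\,L(1+\hat f)$.*

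*(iii) If sensor $i$ has $d+1$ neighbors $j_0,\dots,j_d$ (sensors or anchors) with affinely independent true positions, then $N_i\le C\big(\sum_rN_{j_r}+L(\hat f)\big)$.*

*Proof.* (i) Let $0\le Q\le Q'$ be quadratic forms in $(u_i,u_j)$, where $(i,j)\in\mathcal A$. Then $(Q'-Q)(Q'+Q)\in\Sigma_\emptyset$, so $|Q|_L\le|Q'|_L$. For an edge $e$ from sensor $i$ to a sensor or anchor $j$, this gives
$$
\big|\,\|u_i\|^2\big|_L\le2\big|\,\|u_j\|^2\big|_L+2\big|\,\|u_e\|^2\big|_L .
$$
By (2.2),
$$
\big|\,\|u_e\|^2\big|_L\le|g_e|_L+|(Ju)_e|_L\le C\,L(\hat f+\|u\|^2)^{1/2}.
$$
Apply these inequalities along a path from an anchor to each sensor.

(ii) We have $L(\|u_i\|^2)\le(L(1)N_i)^{1/2}$. Substituting this into (i) yields $\sum_iN_i\le C\,L(1+\hat f)$. Now use (2.3) and the Cauchy–Schwarz inequality.

(iii) For each of the given neighbors $j$, with edge $e$ oriented from $i$ to $j$, put
$$
h_j=\|x_i-\hat x_j\|^2-\hat b_e=\|u_i\|^2+2\hat x_e^Tu_i .
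$$
Then $g_e-h_j=\|u_j\|^2-2u_i^Tu_j-2\hat x_e^Tu_j$. Lagrange's identity gives
$$
L((u_i^Tu_j)^2)\le L(\|u_i\|^2\|u_j\|^2)\le(N_iN_j)^{1/2}.
$$
Therefore
$$
|g_e-h_j|_L^2\le C\big(N_j+(N_iN_j)^{1/2}\big). \tag{2.4}
$$
By affine independence, $\|u_i\|^2$ and the coordinates of $u_i$ are linear combinations of $h_{j_0},\dots,h_{j_d}$. Thus
$$
N_i\le C\sum_r|h_{j_r}|_L^2\le C\Big(L(\hat f)+\sum_r\big(N_{j_r}+(N_iN_{j_r})^{1/2}\big)\Big).
$$
The arithmetic–geometric mean inequality lets us absorb $N_i$ into the left side. ∎

## 3 A reweighted SOS relaxation for sensor network localization

### 3.1 The relaxation

Choose a set $P\subseteq[n]$ of *pivots*, and let $\theta=1+\|X_P\|^2$. To the edge blocks we add the blocks
$$
V_{ij}+\xi V_{ij},\qquad (i,j)\in\mathcal A,\quad \xi\text{ a coordinate of }X_P .
$$
Let $\mathcal H_P,\Sigma_P,K_P$ be the resulting objects. The relaxation and its dual are
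$$
\max\ \gamma\quad\text{s.t.}\quad\theta\,(f_b-\gamma)\in\Sigma_P, \tag{3.1}
$$
$$
\min\ L(\theta f_b)\quad\text{s.t.}\quad L\in K_P,\ \ L(\theta)=1. \tag{3.2}
$$
The positions computed from a feasible $L$ are $X^L=L(\theta X)$. For $P=\emptyset$ this is Nie's method.

A *weight* is a sum of squares of polynomials $\alpha+\alpha'\xi$, where $\alpha,\alpha'\in\mathbb R$ and $\xi$ is a coordinate of $X_P$. Nonnegative constants also count as weights. If $L\in K_P$ and $w$ is a weight, then
$$
L_w:\phi\mapsto L(w\phi)\quad\text{belongs to }K_\emptyset. \tag{3.3}
$$
Indeed, $(\alpha+\alpha'\xi)q$ lies in a block whenever $q$ lies in an edge block. In particular, if $L$ is feasible for (3.2), then $L_\theta$ is feasible for (2.1) with the same objective value. So (3.2) minimizes Nie's objective over a subset of his feasible set. This subset contains every point evaluation, because $\mathrm{ev}_Z/\theta(Z)$ is feasible for (3.2).

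Since $2f_b+2\|\eta\|^2-\hat f=\sum_e(g_e-2\eta_e)^2$, every feasible $L$ satisfies
$$
L(\theta\hat f)\le2L(\theta f_b)+2\|\eta\|^2. \tag{3.4}
$$

**Lemma 3.1.** *Problems (3.1) and (3.2) attain their optimal values. These values are equal and are at most $\min f_b\le\|\eta\|^2$.*

*Proof.* Integration against a suitably scaled Gaussian density is strictly feasible for (3.2), and the objective is nonnegative. Hence there is no duality gap, and (3.1) attains its value.

Apply Lemma 2.1(ii) to $L_1$ and to each $L_{\xi^2}$, and use (3.4). This bounds all diagonal entries of the moment matrices on a sublevel set of (3.2), so these sublevel sets are compact. The upper bound comes from point evaluations. ∎

### 3.2 The algorithm and complexity

The algorithm chooses $P$, solves (3.2), and returns $X^L$. It needs neither an initial guess nor a bound on the noise.

We call $P$ a *seed* if the sensors outside $P$ can be ordered so that each has $d+1$ neighbors with affinely independent true positions among the anchors, the pivots and the earlier sensors. The set $[n]$ is always a seed. If $G(\mathcal A)$ is a lateration graph and the sensors are in general position, then the first $d+1$ sensors of a lateration order form a seed, wherever the anchors are. Large random geometric graphs are lateration graphs with high probability under mild conditions [2, Theorem 4.1].

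For $P\neq\emptyset$ the edge blocks are redundant. There remain $d|P||\mathcal A|$ moment matrices, each of order at most $2(d+1)(2d+1)$, which is twice the order in [12].

When $d$ and $|P|$ are fixed, the elimination of [12, Section 3.2] still applies. A moment involving two non-pivot sensors occurs only in the blocks of the edge joining them. There are $O(1)$ such moments per edge, and only $O(n)$ other moments. Eliminating the first kind edge by edge leaves a linear system of order $O(n)$. One step of the dual scaling method therefore costs $O(n^3)$.

## 4 Error bound for the perturbation

For nonempty $S\subseteq[n]$, let $\mathcal E_S$ be the set of edges whose endpoints are anchors or sensors of $S$. Let $J_S$ be the submatrix of $J$ with rows $\mathcal E_S$ and the columns belonging to $S$. The subnetwork on $S$ is *infinitesimally rigid* if $J_S$ is injective, and we then put $\beta_S=\|J_S^+\|_F$. Let $\Delta$ be the largest number of edges at a sensor.

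The accuracy of Nie's relaxation on $S$ for exact data is measured by
$$
\kappa_S=\max\{L(\|u_S\|^2):\ L\in K_\emptyset,\ L(1)=1,\ L(\hat f)=0\}.
$$
By Lemma 2.1(i) and (2.3), $\kappa_{[n]}=0$ if and only if $\mathrm{ev}_{\hat X}$ is the only solution of (2.1) for $b=\hat b$.

The main theorem uses two assumptions. Neither involves the noisy data.

**Assumption 4.1.** The network is infinitesimally rigid, that is, $J$ is injective.

**Assumption 4.2.** One of the following holds:

(a) Nie's relaxation (2.1) has a unique solution for $b=\hat b$, and $P$ is a seed;

(b) $P=[n]$ and $4\Delta\beta_{[n]}^2\kappa_{[n]}<1$.

Condition (b) asks only that Nie's relaxation be sufficiently accurate for exact data.

**Lemma 4.3.** *For every $\kappa>\kappa_S$ there is $\lambda\geq0$ such that*
$$
L(\|u_S\|^2)\le\kappa L(1)+\lambda L(\hat f)\qquad\text{for all }L\in K_\emptyset .
$$

*Proof.* By Lemma 2.1(ii) and homogeneity, it suffices to consider the compact set of $L\in K_\emptyset$ with $L(1+\hat f)=1$. Suppose that for each positive integer $\lambda$ some functional in this set violates the inequality. A limit point of these functionals satisfies $L(\hat f)=0$, $L(1)=1$ and $L(\|u_S\|^2)\ge\kappa$. This contradicts $\kappa>\kappa_S$. ∎

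Lemma 4.3 has an additive error $\kappa L(1)$, so by itself it gives no rate. After reweighting by a squared error, this additive error becomes a small multiple of the quantity to be bounded, and it can be absorbed.

For $L\in K_P$ put
$$
F=L\big((1+\|u_P\|^2)\hat f\big).
$$
The polynomial $(2+2\|\hat X\|^2)\theta-1-\|u_P\|^2$ is a weight, because $2\xi^2+2\hat\xi^2-(\xi-\hat\xi)^2=(\xi+\hat\xi)^2$. Hence
$$
F\le(2+2\|\hat X\|^2)\,L(\theta\hat f). \tag{4.1}
$$

**Lemma 4.4.** *Let the subnetwork on $S$ be infinitesimally rigid. Put $\beta=\beta_S$ and $T=P\cap S$, and let $\kappa,\lambda$ be as in Lemma 4.3. For $L\in K_P$ put*
$$
s=L(\|u_T\|^2),\qquad t=L(\|u_T\|^2\|u_S\|^2).
$$
*Then*
$$
t\le\kappa s+\lambda F, \tag{4.2}
$$
$$
s\le\beta\sqrt{sF}+2\beta\sqrt{\Delta\,t\,L(\|u_S\|^2)}. \tag{4.3}
$$
*If moreover $S\subseteq P$ and $4\Delta\beta^2\kappa<1$, then*
$$
\sqrt s\le\frac{\beta\,(1+2\sqrt{\Delta\lambda})}{1-2\beta\sqrt{\Delta\kappa}}\ \sqrt F. \tag{4.4}
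$$

*Proof.* Inequality (4.2) is Lemma 4.3 applied to $L_w$ with the weight $w=\|u_T\|^2$.

Let $B=J_S^+$, a left inverse of $J_S$. By (2.2), each coordinate $\nu$ of $u_T$ satisfies the polynomial identity
$$
\nu=\sum_{e\in\mathcal E_S}B_{\nu e}\,(g_e-\|u_e\|^2).
$$
Multiply by $\nu$, apply $L$, and sum over $\nu$:
$$
s=\sum_{\nu,e}B_{\nu e}L(\nu g_e)-\sum_{\nu,e}B_{\nu e}L(\nu\|u_e\|^2). \tag{4.5}
$$
Since $\nu$ is a translated pivot coordinate, one block contains $\nu$, $g_e$, and the coordinates of both $u_e$ and $\nu u_e$. Therefore
$$
L(\nu g_e)^2\le L(\nu^2)L(g_e^2),\qquad L(\nu\|u_e\|^2)^2\le L(\nu^2\|u_e\|^2)\,L(\|u_e\|^2).
$$
By Cauchy–Schwarz over the pairs $(\nu,e)$, the first sum in (4.5) is at most $\beta\sqrt{sF}$ in absolute value.

For the second sum, note that $2\|u_S\|^2-\|u_e\|^2$ and $2\Delta\|u_S\|^2-\sum_{e\in\mathcal E_S}\|u_e\|^2$ belong to $\Sigma_\emptyset$. Using (3.3), we get
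$$
\sum_{\nu,e}L(\nu^2\|u_e\|^2)L(\|u_e\|^2)\le 2\Delta t\cdot2L(\|u_S\|^2).
$$
A second application of Cauchy–Schwarz proves (4.3).

If $S\subseteq P$, then $L(\|u_S\|^2)=s$. We may assume $s>0$. Dividing (4.3) by $\sqrt s$ and using (4.2) gives
$$
\sqrt s\le\beta\sqrt F+2\beta\sqrt{\Delta\kappa}\,\sqrt s+2\beta\sqrt{\Delta\lambda F},
$$
which is (4.4). ∎

The first consequence concerns networks that need not be uniquely localizable.

**Theorem 4.5.** *Let $S\subseteq P$. Suppose that the subnetwork on $S$ is infinitesimally rigid and that $4\Delta\beta_S^2\kappa_S<1$; the latter holds in particular if $\kappa_S=0$. Then for every $b$ and every $L$ feasible for (3.2),*
$$
\|X^L_S-\hat X_S\|^2\le L(\theta\|u_S\|^2)\le C\big(\|\eta\|^2+L(\theta f_b)\big).
$$
*Consequently, every optimal solution satisfies $\|X_S^L-\hat X_S\|\le C\|\eta\|$.*

*Proof.* The first inequality is Cauchy–Schwarz for $L_\theta$, since $L_\theta(1)=1$. Choose $\kappa>\kappa_S$ with $4\Delta\beta_S^2\kappa<1$. By (4.4), $s=L(\|u_S\|^2)\le CF$. Apply Lemma 2.1(ii) with $\phi=\theta$ to $L_w$, where $w=\|u_S\|^2$:
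$$
L(\theta\|u_S\|^2)\le C\big(s+L(\|u_S\|^2\hat f)\big)\le CF .
$$
Now use (4.1) and (3.4). The last claim follows from Lemma 3.1. ∎

With $P=[n]$, Theorem 4.5 applies to all such sets $S$ at once, so $S$ need not be known in advance.

To prove exactness we need to control all the moments. Let $\Phi$ be the sum of the squares of all nonconstant monomials that occur in the blocks.

**Lemma 4.6.** *Under Assumptions 4.1 and 4.2 there is $c>0$ such that*
$$
L(\theta\hat f)\ge c\,L(\Phi(u))\qquad\text{for all }L\in K_P. \tag{4.6}
$$

*Proof.* Use Lemma 4.4 with $S=[n]$ and $T=P$. Let $N=\sum_iN_i$, computed for the restriction of $L$ to $\mathcal H_\emptyset$. We first show that $s+N\le CF$. Note that $\sum_{k\in P}N_k\le s+t$. In case (b) the claim therefore follows from (4.4) and (4.2).

In case (a), apply Lemma 2.1(iii) along the order in the definition of a seed. This gives $N\le C_1(s+t+F)$, with $C_1$ independent of $\kappa$. Since $\kappa_{[n]}=0$, we may choose $\kappa\in(0,1]$ with $2\beta\sqrt{2\Delta C_1\kappa}\le\frac12$. By (4.2),
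$$
L(\|u\|^2)\le N\le C_1\big(2s+(\lambda+1)F\big).
$$
Substituting this and (4.2) into (4.3) gives
$$
s\le\beta\sqrt{sF}+2\beta\sqrt{\Delta C_1(\kappa s+\lambda F)\big(2s+(\lambda+1)F\big)}\le\tfrac12s+C\big(\sqrt{sF}+F\big).
$$
Hence $s\le CF$, and then $N\le CF$.

By (2.3), $L(m^2)\le CF$ for every nonconstant monomial $m$ in $u$ that lies in an edge block. The remaining nonconstant monomials of the blocks have the form $\nu m$, where $\nu$ is a coordinate of $u_P$ and $m$ lies in an edge block. Lemma 2.1(ii), applied to $L_{\nu^2}$, gives $L(\nu^2m^2)\le C(s+F)\le CF$. Thus $L(\Phi(u))\le CF$, and (4.1) completes the proof. ∎

We can now prove the main theorem.

**Theorem 4.7.** *Under Assumptions 4.1 and 4.2 there are constants $C$ and $\eta_0>0$ with the following properties.*

*(i) For every $b$, every $L$ feasible for (3.2) satisfies*
$$
\|X^L-\hat X\|\le C\big(\|\eta\|+L(\theta f_b)^{1/2}\big).
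$$
*In particular, every optimal solution satisfies $\|X^L-\hat X\|\le2C\|\eta\|$.*

*(ii) If $\|\eta\|\le\eta_0$, then $f_b$ has a unique global minimizer $X(b)$, and the only optimal solution of (3.2) is $\mathrm{ev}_{X(b)}/\theta(X(b))$. Thus all its moment matrices have rank one, $X^L=X(b)$, and (3.1) and (3.2) both have value $\min f_b$.*

*(iii) As $\eta\to0$,*
$$
X(b)=\hat X+J^+\eta+O(\|\eta\|^2),\qquad \min f_b=\|(I-JJ^+)\eta\|^2+O(\|\eta\|^3).
$$

*Proof.* Blocks are closed under taking divisors. So every monomial of degree at least two in $\mathcal H_P$ is a product of two nonconstant monomials from one block. Let $\phi\in\mathcal H_P$ have no constant or linear terms, and let $\|\phi\|_1$ be the sum of the absolute values of its coefficients. Cauchy–Schwarz gives
$$
|\Lambda(\phi)|\le\|\phi\|_1\,\Lambda(\Phi)\qquad\text{for all }\Lambda\in K_P. \tag{4.7}
$$
By translation invariance, the same holds in the variables $X-Z$ for any fixed $Z$.

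(i) As a polynomial in $u$, $\theta\|u\|^2$ has no constant or linear terms. By Cauchy–Schwarz, (4.7) and (4.6),
$$
\|X^L-\hat X\|^2\le L(\theta\|u\|^2)\le C\,L(\Phi(u))\le C\,L(\theta\hat f).
$$
Apply (3.4) and Lemma 3.1.

(ii) The Hessian of $\hat f$ at $\hat X$ is $2J^TJ$, which is positive definite. By the implicit function theorem, for $b$ near $\hat b$ the polynomial $f_b$ has a critical point $X(b)$ that depends analytically on $b$, with $X(\hat b)=\hat X$. Define
$$
\psi_b(v)=\theta(X(b)+v)\,\big(f_b(X(b)+v)-f_b(X(b))\big).
$$
This polynomial in $v$ belongs to $\mathcal H_P$ and has no constant or linear terms. Its coefficients are continuous in $b$.

By translation invariance of $K_P$, (4.6) says that $\Lambda(\psi_{\hat b})\ge c\Lambda(\Phi)$ for all $\Lambda\in K_P$. Choose $\eta_0$ so that $\|\psi_b-\psi_{\hat b}\|_1\le c/2$ whenever $\|\eta\|\le\eta_0$. Then (4.7) gives $\Lambda(\psi_b)\ge\frac c2\Lambda(\Phi)$ for all $\Lambda\in K_P$. Translating back, every feasible $L$ satisfies
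$$
L(\theta f_b)\ge f_b(X(b))+\tfrac c2\,L\big(\Phi(X-X(b))\big). \tag{4.8}
$$

The functional $\mathrm{ev}_{X(b)}/\theta(X(b))$ has objective value $f_b(X(b))$, so it is optimal. For any optimal $L$, (4.8) shows that all nonconstant monomials in $X-X(b)$ that lie in the blocks are null. Hence $L$ is a multiple of $\mathrm{ev}_{X(b)}$, and $L(\theta)=1$ determines the multiple.

Taking $L=\mathrm{ev}_Z/\theta(Z)$ in (4.8) shows that $f_b(Z)>f_b(X(b))$ for all $Z\ne X(b)$. The statement about (3.1) follows from Lemma 3.1.

(iii) Differentiating $\nabla f_b(X(b))=0$ at $b=\hat b$ shows that the derivative of $X(b)$ is $(J^TJ)^{-1}J^T=J^+$. It follows that $\ell(X(b))-b=-(I-JJ^+)\eta+O(\|\eta\|^2)$. Both expansions follow. ∎

**Remark 4.8 (comparison with [12]).** Nie's Assumption 4.3, at zero noise, gives $\kappa_{[n]}=0$. Second order sufficient conditions imply quadratic growth of the objective near the solution [5]. This forces Assumption 4.1, because $\hat f(\hat X+\tau v)=O(\tau^4)$ when $Jv=0$. So the hypotheses of his Theorem 4.6 imply ours with $P=[n]$, and his rank one hypothesis is replaced by conclusion (ii). When the empty set is a seed, Theorem 4.7 applies to his relaxation unchanged.

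**Remark 4.9 (sharpness).** Assumption 4.1 is necessary for (i) and for (ii), whatever $P$ is. If $Jv=0$ and $v\neq0$, the averaging identity of rigidity theory (see [8]) gives
$$
\ell(\hat X+\tau v)=\ell(\hat X-\tau v)=\hat b+O(\tau^2).
$$
For these data both configurations give optimal solutions, with error $|\tau|\|v\|$.

By (iii), the error is at most $(1+O(\|\eta\|))\|\eta\|/\sigma$, where $\sigma$ is the smallest singular value of $J$. No method that returns $Z$ from the data $\ell(Z)$, for all $Z$ near $\hat X$, has a smaller leading constant. To see this, take $Z=\hat X+\tau v$ with $v$ a right singular vector for $\sigma$.

**Remark 4.10 (uniquely localizable networks).** One may add to the edge blocks the block $V_0$ of all affine functions of $X$, together with the corresponding blocks $V_0+\xi V_0$. Since $V_0$ contains no new monomials, the proofs above are unchanged. The quantity $\kappa_S$ now refers to the enlarged problem (2.1), which includes the constraint of Biswas and Ye [4].

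For a noiseless solution $L$ of this problem, the matrix with entries $L(x_i^Tx_j)-L(x_i)^TL(x_j)$ is positive semidefinite. Factoring it yields a realization of $\hat b$ in $\mathbb R^{d+n}$. Suppose that the network is uniquely localizable in the sense of So and Ye [16], meaning that $\hat X$ is its only realization in every dimension $\ge d$. Then $\kappa_{[n]}=0$. At the price of blocks of order $O(dn)$, Theorem 4.7 therefore covers every uniquely localizable, infinitesimally rigid network, with any seed $P$.

## 5 Some examples

Both examples are planar. In both, Assumption 4.1 holds and (2.1) has a unique solution for exact data, so Theorem 4.7 applies with $P=[n]$. They show that its conclusions fail for Nie's relaxation.

We use two observations. First, suppose that each edge $(i,j)\in\mathcal A$ carries a probability law for $(x_i,x_j)$ with finite fourth moments, and that the law of each sensor is the same on all its edges. Then the moments define a feasible point of (2.1).

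Second, say that a feasible $L$ *fixes* sensor $j$ at a point $a$ if $\|x_j-a\|^2$ is null. In that case $\|x_i-x_j\|^2-\|x_i-a\|^2$ is null for every neighbor $i$. This follows from the calculation in (2.4), with $a$ in place of $\hat x_j$.

**Example 5.1 (no uniform Hölder exponent).** *For each $k\ge1$ there is such a network with $7k$ sensors and the following property. For all small $\delta>0$ there are data with relative error at most $\delta$ for which every optimal solution of (2.1) has position error at least $2^{-k}\delta^{2^{-k}}$.*

Identify $\mathbb R^2$ with $\mathbb C$. Let $\zeta=e^{2\pi\mathrm i/3}$ and $r_l=(-1/2)^l$, and read the index $j$ modulo 3. The anchors are $0$ and $z_{0,j}=\hat z_{0,j}=\zeta^j$. For $l=1,\dots,k$ there are seven sensors, with true positions
$$
\hat z_{l,j}=r_l\zeta^j,\qquad\hat p_{l,j}=\tfrac12\hat z_{l,j},\qquad\hat w_l=\hat p_{l,0}+\hat p_{l,1}.
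$$
The nonadjacent sensors $w_l$ and $z_{l+1,2}$ share a position, which the model allows. The edges join

1. $z_{l,j}$ to $z_{l-1,j+1}$ and $z_{l-1,j-1}$;
2. $p_{l,j}$ to $0$ and $z_{l,j}$;
3. $p_{l,1}$ to $p_{l,0}$ and $p_{l,2}$;
4. $w_l$ to $p_{l,0}$, $p_{l,1}$ and $z_{l,0}$.

*Uniqueness for exact data.* Each $z_{l,j}$ and each $p_{l,j}$ is the midpoint of its two neighbors in items 1 and 2, respectively. If those neighbors are fixed at their true positions, the sum of the two residuals equals $2\|u_i\|^2$ modulo null polynomials, where $i$ is the midpoint sensor. So the midpoint is fixed too. By induction all the sensors $z_{l,j}$ and $p_{l,j}$ are fixed. Lemma 2.1(iii) then fixes $w_l$.

*Rigidity.* Let $Jv=0$, and suppose that the points $z_{l-1,j}$ have velocity zero. The edges in item 1 make the velocity of $z_{l,j}$ radial. Those in item 2 then make it zero, and make the velocity of $p_{l,j}$ tangential. By item 3, the three sensors $p_{l,j}$ rotate about $0$ with a common angular velocity. The first two edges in item 4 make $w_l$ rotate with them. The last edge stops the rotation, because $\hat w_l$ and $\hat z_{l,0}$ are not parallel. By induction, $v=0$.

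*The noisy data.* Multiply the lengths of the six edges in item 1 with $l=1$ by $1+\delta$, and leave all other lengths exact. Define $c_0=1$ and $c_l=c_{l-1}-\tau_l$, where
$$
\tau_1=\sqrt{3\delta(2+\delta)},\qquad\tau_l=\sqrt{3(1-c_{l-1}^2)}\quad(l\ge2).
$$
For small $\delta$, all of $c_1,\dots,c_k$ lie in $(0,1)$. Also $\tau_1>\sqrt\delta$ and $\tau_l>\sqrt{1-c_{l-1}}$. Hence
$$
c_l^+:=c_{l-1}+\tau_l>1,\qquad1-c_k>\delta^{2^{-k}}. \tag{5.1}
$$
The measured squared length of each edge in item 1 is $r_l^2(3c_{l-1}^2+\tau_l^2)$.

*The optimal value is zero.* Write $c_l=\cos\alpha_l$, let $\epsilon$ be a uniform random sign, and put $\chi_l=e^{\mathrm i\epsilon\alpha_l}$. Take
$$
z_{l,j}=c_l\hat z_{l,j},\qquad p_{l,j}=\chi_l\hat p_{l,j},\qquad w_l=\chi_l\hat p_{l,0}+\bar\chi_l\hat p_{l,1}.
$$
Use this law on every edge except $(w_l,p_{l,1})$. On that edge use $p_{l,1}=\bar\chi_l\hat p_{l,1}$ instead, which leaves the law of $p_{l,1}$ unchanged.

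All measured lengths are now attained. For item 1, use $|c_l+2c_{l-1}\zeta|^2=\tau_l^2+3c_{l-1}^2$. For the other items, use
$$
z_{l,j}-p_{l,j}=\bar\chi_l\hat p_{l,j},\qquad w_l-z_{l,0}=\bar\chi_l(\hat p_{l,1}-\hat p_{l,0}).
$$

*Every optimal solution fixes $z_{l,j}$ at $c_l\hat z_{l,j}$.* Let $L$ be optimal, so that all residuals $\ell_e-b_e$ are null. Assume the claim for $l-1$, and write $z_{l,j}=\hat z_{l,j}(y+\mathrm iy')$ with real coordinates $y,y'$. Its two neighbors in item 1 are fixed at $\hat z_{l,j}c_{l-1}(1\pm\mathrm i\sqrt3)$. Taking the difference and the sum of the two residuals shows that $y'$ and $q+y'^2$ are null, where
$$
q=(y-c_l)(y-c_l^+).
$$
Hence $L(q)=L(yq)=0$. On cubic polynomials in $y$ we therefore have $L=(1-\mu)\mathrm{ev}_{c_l}+\mu\,\mathrm{ev}_{c_l^+}$ for some $\mu$. Since $L((y-c_l)^2)\ge0$, we have $\mu\ge0$.

Write $p=p_{l,j}$ and $z=z_{l,j}$. Modulo null polynomials in the block of $(p,z)$,
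$$
\|2p-z\|^2=2\|p\|^2+2\|p-z\|^2-\|z\|^2\equiv r_l^2(1-y^2+q).
$$
The right side is affine in $y$. Multiplying by $(y-c_l)^2$ and applying $L$ gives
$$
0\le r_l^2\,\mu\,\big(1-(c_l^+)^2\big)(c_l^+-c_l)^2 .
$$
By (5.1), $\mu=0$, so $y-c_l$ is null. Then
$$
(y-c_l)^2+y'^2=(q+y'^2)+2\tau_l(y-c_l)
$$
is null as well. This proves the claim. The error at $z_{k,j}$ is therefore $2^{-k}(1-c_k)>2^{-k}\delta^{2^{-k}}$.

Example 5.1 uses special positions. The next example shows that Nie's rank one assumption also fails for generic positions.

**Example 5.2 (inexactness on an open set).** *There is an open set of such networks, with six sensors and four anchors, each having the following property. For every noise direction in an open half-space and all sufficiently small positive noise levels, the value of (2.1) is strictly less than $\min f_b$.*

For $s,t\in\{\pm1\}$, take sensors at $\hat p_s=(4s,0)$ and $\hat w_{st}=(8s,4t)$, and anchors $a_{st}=(13s,7t)$. Join $p_1$ to $p_{-1}$, and join each $w_{st}$ to $p_1$, $p_{-1}$ and $a_{st}$. The set $\{p_1,p_{-1}\}$ is a seed.

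*Rigidity.* The sensors form four nondegenerate triangles with a common edge, so any $v\in\ker J$ is an infinitesimal rigid motion. The lines of the four anchor edges meet in pairs at $(\pm4/3,0)$. The motion vanishes at both of these points, so $v=0$.

*Uniqueness for exact data.* The matrix $J$ has size $13\times12$, so $\ker J^T$ is a line. Checking equilibrium at each sensor shows that it is spanned by the vector $\omega$ with entries

- $4$ on the anchor edges,
- $2$ on $(p_s,w_{st})$,
- $1$ on $(p_{-s},w_{st})$,
- $-1$ on $(p_1,p_{-1})$.

By (2.2), $\sum_e\omega_eg_e=\sum_e\omega_e\|u_e\|^2$. On the eight edges $(p,w)$ use $\|u_p-u_w\|^2\ge\frac12\|u_p\|^2-\|u_w\|^2$. On the edge $(p_1,p_{-1})$ use $\|u_e\|^2\le2\|u_{p_1}\|^2+2\|u_{p_{-1}}\|^2$. In each inequality the difference lies in $\Sigma_\emptyset$. Summing, we obtain $\sum_e\omega_eL(\|u_e\|^2)\ge L(\|u\|^2)$ for all $L\in K_\emptyset$.

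For nearby positions of the sensors and anchors, $J$ remains injective and $\omega$ varies continuously. Since $0\le L(\|u_e\|^2)\le2L(\|u\|^2)$, we still have
$$
\sum_e\omega_eL(\|u_e\|^2)\ge\tfrac12L(\|u\|^2). \tag{5.2}
$$
The left side equals $\sum_e\omega_eL(g_e)$, so $\kappa_{[n]}=0$ throughout a neighborhood.

*Covariances.* We seek symmetric $2\times2$ matrices $\Gamma_i$ with
$$
\hat x_e^T\Gamma_i\hat x_e=\hat x_e^T\Gamma_j\hat x_e\qquad\text{for all }e=(i,j)\in\mathcal A .
$$
We require $\Gamma_{w_{st}}=\mu_{st}n_{st}n_{st}^T$, where $n_{st}$ is normal to the anchor edge at $w_{st}$. These are nine linear equations in ten unknowns.

At the displayed positions take $n_{st}=(3s,-5t)$, and write $\Gamma_{p_s}=\begin{pmatrix}A_s&B_s\\B_s&D_s\end{pmatrix}$. The equations become
$$
A_1=A_{-1},\qquad A_s+2stB_s+D_s=4\mu_{st},\qquad9A_{-s}+6stB_{-s}+D_{-s}=16\mu_{st}.
$$
Eliminating $\mu_{st}$ gives $8B_s=6B_{-s}$ and $4D_s-D_{-s}=5A_1$. So the solutions form the line spanned by $A_s=3$, $B_s=0$, $D_s=5$, $\mu_{st}=2$. The system has full row rank. Hence, for all nearby positions, it has a solution with $\Gamma_{p_s}$ positive definite and $\mu_{st}>0$.

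On each edge $e=(i,j)\in\mathcal A$, couple centered Gaussian vectors $v_i,v_j$ with covariances $\Gamma_i,\Gamma_j$ so that $\hat x_e^Tv_i=\hat x_e^Tv_j$ almost surely. This is possible because the two projections have the same law. On an anchor edge at $i$ we have $\hat x_e^Tv_i=0$. Put $Y_e=\|v_i-v_j\|^2$, with $v=0$ at anchors. By (5.2),
$$
\sum_e\omega_e\,\mathbb EY_e>0 .
$$

*The gap.* Let $\eta=\delta\bar\eta+O(\delta^2)$ with $\omega^T\bar\eta>0$, and write $\bar\eta=Jm+\gamma\omega$ with $\gamma>0$. For a fixed $\rho>0$, use the edge laws of $\hat x_i+\delta m_i+\sqrt{\rho\delta}\,v_i$. By (2.2), the residual on edge $e$ is $\delta(\rho Y_e-\gamma\omega_e)+O(\delta^{3/2})$ in mean square. The objective value in (2.1) is therefore
$$
\delta^2\Big(\gamma^2\|\omega\|^2-2\rho\gamma\sum_e\omega_e\,\mathbb EY_e+\rho^2\sum_e\mathbb EY_e^2\Big)+o(\delta^2).
$$
By Theorem 4.7(iii), $\min f_b=\delta^2\gamma^2\|\omega\|^2+O(\delta^3)$. Taking $\rho$ small shows that the value of (2.1) is below $\min f_b$ by an amount of order $\delta^2$.

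A feasible point whose moment matrices all have rank one is a point evaluation, so no such point is optimal. Thus Assumption 4.3 of [12] fails along all these noise directions. In contrast, (3.2) with the two pivots $p_1,p_{-1}$ is exact for all sufficiently small noise.

## 6 Conclusions

For an infinitesimally rigid network that Nie's relaxation localizes uniquely from exact data, one quadratic multiplier gives a sparse relaxation with linear error at every noise level. For small noise this relaxation returns the global least squares estimate, with the best possible leading constant. The linear bound also holds on rigid, correctly localized subnetworks of networks whose localization is not unique. Without the multiplier, both linear error and exactness can fail under the same hypotheses.

Several questions remain open. The constants $C$ and $\eta_0$ depend on the network through the compactness argument in Lemma 4.3, and we have not bounded them in terms of $n$. We obtain $O(n^3)$ cost per step only when there is a seed of bounded size. Theorem 4.5 does not treat the sensors that have several possible positions. Finally, we do not know whether the unmodified relaxation has linear error for generic positions whenever its noiseless solution is unique.
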